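# How Much Sparse Recovery Can Features Alone Guarantee in Greedy Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Painter-Wakefield and Parr (2012) gave one basis in which OMP-TD fails to recover an $m$-sparse value function in $m$ iterations. They asked whether other conditions on the features could guarantee recovery. We study this question for $m$-iteration recovery from exact data, and prove lower bounds that hold for **every** dictionary with more than $m$ features and unique sparse representations.

On $n$ equally weighted states, the discount has a sharp threshold. Below $\gamma=1/2$, one dictionary serves OMP-TD for all dynamics and all sparsities. Above it, every dictionary fails on some chain once $m+1>8/(2\gamma-1)$. If the chain must be on-policy, the largest sparsity that any dictionary can guarantee drops from $n-1$ to $\Theta_\gamma(\log n)$. This happens at $\gamma=1/2$ for OMP-TD and at $\gamma=1-1/\sqrt2$ for OMP-BRM. For OMP-BRM with unrestricted dynamics and large $n$, the smallest sparsity at which every dictionary fails is $\Theta(\gamma^{-3/2})$.

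## 1. Introduction

Greedy feature selection is attractive in reinforcement learning (RL) because it is fast and because its counterpart in regression has recovery guarantees. In regression, those guarantees follow from properties of the dictionary, such as orthogonality or incoherence, that a designer can arrange in advance.

Painter-Wakefield and Parr (2012) studied two versions of orthogonal matching pursuit (OMP) for policy evaluation. For OMP-TD, they found a five-state chain on which the indicator basis fails. For OMP-BRM, they proved exact recovery, but under a condition that involves the transition matrix, which the designer usually does not know. They suggested looking for other conditions on the features that would give OMP-TD a guarantee.

A counterexample in one basis leaves open the possibility that a better basis exists. This paper therefore reverses the quantifiers. The designer chooses any dictionary, with any scaling and correlations, and the dynamics are chosen afterward. Let $m^*$ be the largest sparsity $m$ for which some dictionary with more than $m$ features guarantees recovery in $m$ iterations. Table 1 gives our results.

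*Table 1.* The value of $m^*$ for exact data on $n$ equally weighted states. The lower right entry assumes that $n$ is large enough in terms of $\gamma$.

| | On-policy dynamics | Arbitrary dynamics |
|---|---|---|
| OMP-TD | $n-1$ if $\gamma\le\frac12$; otherwise $\Theta_\gamma(\log n)$ | $n-1$ if $\gamma<\frac12$; at most $\frac{8}{2\gamma-1}-1$ if $\gamma>\frac12$ |
| OMP-BRM | $n-1$ if $\gamma\le1-\frac1{\sqrt2}$; otherwise $\Theta_\gamma(\log n)$ | $m^*+1=\Theta(\gamma^{-3/2})$ |

For example, at $\gamma=0.9$, any eleven linearly independent features admit a chain and a value function built from ten of them on which OMP-TD errs at its first step.

The table shows that the transition matrix cannot be removed from the hypothesis of the OMP-BRM guarantee, except at small sparsities or small discounts. It also reverses the earlier theoretical comparison of the two algorithms: features alone can guarantee recovery over a wider range of discounts for OMP-TD than for OMP-BRM.

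Finally, we show that the failure can be larger than one wasted iteration. For discounts above $(\sqrt5-1)/2$, every orthonormal dictionary with at least $2m$ features admits an on-policy chain that forces $\Omega_\gamma(m)$ wrong selections, once $m\ge C_\gamma\log n$.

## 2. Framework and Notation

We consider Markov reward processes $(S,P,R,\gamma)$ with $|S|=n$, $0<\gamma<1$, and $V^*=R+\gamma PV^*$. States are weighted by a positive probability vector $\mu$. Write

$$\mathbb Ef=\sum_s\mu(s)f(s),\qquad \langle f,g\rangle=\mathbb E[fg],\qquad \|f\|^2=\langle f,f\rangle,\qquad \bar n=\frac1{\min_s\mu(s)}.$$

Using one row of data per state corresponds to uniform $\mu$, for which $\bar n=n$. A chain is *on-policy* if $\mu$ is stationary for it. It is *reversible* if $\mu(s)P(s'|s)=\mu(s')P(s|s')$, which implies that it is on-policy.

A dictionary $\Phi$ has columns $\varphi_1,\dots,\varphi_k$. When discussing sparsity $m\ge1$, we assume that any $\min(k,2m)$ columns are linearly independent. Equivalently, representations with at most $m$ features are unique.

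We run both algorithms with exact data ($\Phi'=P\Phi$) and stopping threshold zero. Define

$$A_{ij}=\begin{cases}\langle\varphi_i,(I-\gamma P)\varphi_j\rangle&\text{for OMP-TD},\\ \langle(I-\gamma P)\varphi_i,(I-\gamma P)\varphi_j\rangle&\text{for OMP-BRM}.\end{cases}$$

If $V^*=\Phi w^*$, the correlation vector at weights $w$ is $c=A(w^*-w)$. Each algorithm starts with $w=0$ and an empty index set $\mathcal I$. While $c\ne0$, it adds an index maximizing $|c_j|$ to $\mathcal I$, then solves for the $w$ supported on $\mathcal I$ that makes $c_{\mathcal I}=0$.

A dictionary is *$m$-safe* for a class of chains if, for every chain in the class, every $V^*$ representable with at most $m$ features is recovered within $m$ iterations, however ties are broken. Any sufficient condition for such recovery that does not refer to the particular chain must imply safety. We let $m^*$ be the largest $m$ for which an $m$-safe dictionary with $k>m$ exists, or zero if there is none.

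To treat the algorithms together, put

$$\kappa=\gamma\quad\text{for OMP-TD},\qquad \kappa=2\gamma-\gamma^2\quad\text{for OMP-BRM}.$$

Both on-policy thresholds in Table 1 are $\kappa=1/2$. We write $x\lesssim y$ when $x\le Cy$ for an absolute constant $C$.

## 3. Prior Art

### 3.1. OMP for Regression

Tropp (2004) proved that OMP with design $X$ recovers every target supported on a set $opt$ if $\max_{i\notin opt}\|X_{opt}^\dagger x_i\|_1<1$, and he proved a worst-case converse. Our Lemma 1 restates that argument in terms of diagonal dominance and allows nonsymmetric matrices. Diagonal dominance of an inverse Gram matrix also appears in the study of LARS (Duan et al., 2012).

Counterexamples for OMP under restricted isometry conditions, such as those of Mo and Shen (2012), construct one bad design. They do not rule out other designs. Zhang (2011) showed that a bounded restricted condition number suffices for recovery when $O(m)$ iterations are allowed.

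### 3.2. Sparse Recovery in RL

Johns (2010) explored OMP for value function approximation. The closest results to ours are Theorems 2 and 3 of Painter-Wakefield and Parr (2012). The first is their indicator-basis counterexample, in which the wrong feature wins strictly when $\gamma+\gamma^2+\gamma^3>1$. The second applies Tropp's condition to $X=\Phi-\gamma P\Phi$.

Ghavamzadeh et al. (2011) and Geist et al. (2012) bound errors of $L_1$ methods, and Hao et al. (2021) study feature selection under sparsity assumptions on the dynamics. Gordon's (1995) averagers are similar in spirit to safe dictionaries: they are approximators whose *stability* holds for all dynamics. We know of no earlier impossibility result for OMP-TD or OMP-BRM that applies to every dictionary.

## 4. Lower Bounds for Every Dictionary

Fix a set $U$ of $N=m+1$ linearly independent features. Let $A_U$ be the corresponding principal submatrix of $A$. We say that $P$ *defeats* $U$ if there are $j\in U$ and $w^*$ with support exactly $U\setminus\{j\}$ such that

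$$|(Aw^*)_j|>\max_{i\in U\setminus\{j\}}|(Aw^*)_i|.$$

With reward $R=(I-\gamma P)\Phi w^*$, the first selected feature then lies outside the support. This holds whatever else the dictionary contains and however ties are broken, so the dictionary is not $m$-safe.

Call a matrix $\Theta$ *dominant* if $\sum_{i\ne j}|\Theta_{ji}|\le|\Theta_{jj}|$ for every $j$. Call it *strictly dominant* if all these inequalities are strict.

**Lemma 1**

*(a) If $A_U$ is invertible and $P$ does not defeat $U$, then $A_U^{-1}$ is dominant.*

*(b) If $A$ has a strictly dominant inverse, the algorithm recovers every $w^*$ and selects only features in its support.*

**Proof** (a) Let $\Theta=A_U^{-1}$ and suppose $T=\sum_{i\ne j}|\Theta_{ji}|>|\Theta_{jj}|$. Set $y_j=1$ and $y_i=-\operatorname{sign}(\Theta_{ji})\Theta_{jj}/T$ for $i\ne j$. Then $w^*=\Theta y$ has $w^*_j=0$, while $A_Uw^*=y$ has its unique largest magnitude at $j$. A small perturbation makes the other entries of $w^*$ nonzero, so $P$ defeats $U$.

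(b) If $c\ne0$ and $|c_j|=\|c\|_\infty$, strict dominance gives $(A^{-1}c)_j\ne0$. Thus, for $z\ne0$, every largest entry of $Az$ lies in the support of $z$. In particular, all principal submatrices of $A$ are invertible, so the updates are defined. Now take $z=w^*-w$. Since $c_{\mathcal I}=0$, the selected index is outside $\mathcal I$, and hence $w_j^*=z_j\ne0$. The algorithm stops only when $z=0$. □

We use two further observations. First, a symmetric dominant matrix with positive diagonal satisfies

$$\Theta\preceq2\operatorname{diag}(\Theta),\tag{1}$$

because the difference is symmetric and dominant with positive diagonal. If $\Theta$ is the Gram matrix of functions $\psi_i$, then (1) has the two equivalent forms

$$\Big\|\sum_i y_i\psi_i\Big\|^2\le2\sum_i y_i^2\|\psi_i\|^2,\qquad \sum_i\frac{\langle\psi_i,f\rangle^2}{\|\psi_i\|^2}\le2\|f\|^2.\tag{2}$$

Second, the lazy chain $P_t=(1-t)I+tP$ satisfies

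$$I-\gamma P_t=(1-\gamma+\gamma t)(I-\gamma'P),\qquad\gamma'=\frac{\gamma t}{1-\gamma+\gamma t}.\tag{3}$$

A defeat at any discount $\gamma'\le\gamma$ therefore gives a defeat at $\gamma$, and reversibility is preserved.

### 4.1. Sparse Recovery On-Policy

The idea is to choose a chain that nearly preserves one combination of all the features, but has rank much smaller than $N$. Such a chain multiplies the quadratic form of $A_U^{-1}$ by about $1/(1-\kappa)$ in one direction and leaves most diagonal entries almost unchanged. Inequality (1) allows a factor of only two.

**Lemma 2** *For any $W:S\to\mathbb R$ and $0<\varepsilon\le1/2$, there is a reversible chain $P$ that is an orthogonal projection, has rank $r\lesssim\varepsilon^{-1/2}\log(\bar n/\varepsilon)$, and satisfies $\|W-PW\|^2\le\varepsilon\|W\|^2$.*

**Proof** We may assume $\|W\|=1$, so $\|W\|_\infty\le\sqrt{\bar n}$. Put $\theta=\sqrt{\varepsilon/2}$. Form one class from the states with $|W|\le\theta$. Group the other states by the sign of $W$ and by the integer $l\ge1$ for which

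$$\theta(1+\theta)^{l-1}<|W|\le\theta(1+\theta)^l.$$

This gives the stated number of classes. Let $P$ resample the state from $\mu$ within its class. It is the orthogonal projection onto functions that are constant on classes. One such function approximates $W$ to within $\theta$ on the first class and $\theta|W|$ elsewhere. Its squared error is at most $2\theta^2=\varepsilon$. □

For these chains $(I-\gamma P)^2=I-(2\gamma-\gamma^2)P$, so for both algorithms

$$A_{ij}=\langle\varphi_i,(I-\kappa P)\varphi_j\rangle.\tag{4}$$

**Theorem 1** *Let $\kappa>1/2$ and $\delta=\min(2\kappa-1,1/2)$. There is an absolute constant $C$ such that every set of*

$$N>C\delta^{-3/2}\log(\bar n/\delta)$$

*linearly independent features is defeated by a reversible chain whose transition probabilities are all positive.*

**Proof** Defeat is an open condition on $P$, so we can obtain positivity by mixing in a small probability of resampling from $\mu$. By (3), we may assume $\kappa\le3/4$.

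Suppose no reversible chain defeats $U$. Let $\psi_1,\dots,\psi_N$ be the dual basis in the span of $U$, so that $\langle\psi_i,\varphi_j\rangle$ is one for $i=j$ and zero otherwise. Its Gram matrix is the inverse of the Gram matrix of $U$. Lemma 1 with $P=I$ shows that it is dominant, so (2) applies.

Put $\hat\psi_i=\psi_i/\|\psi_i\|$. By averaging over signs, choose $\xi\in\{\pm1\}^N$ such that $W=\sum_i\xi_i\hat\psi_i$ has $\|W\|^2\ge N$. Take $P$ from Lemma 2 with $\varepsilon=\delta/4$.

By (4), $A_U$ is positive definite. For $f=\sum_i y_i\psi_i$,

$$y^TA_U^{-1}y=\max_{V\in\operatorname{span}U}\big[2\langle f,V\rangle-\langle V,(I-\kappa P)V\rangle\big].\tag{5}$$

Take $y_i=\xi_i/\|\psi_i\|$, so that $f=W$. Restricting $V$ to multiples of $W$ gives

$$y^TA_U^{-1}y\ge\frac{\|W\|^4}{(1-\kappa)\|W\|^2+\kappa\|W-PW\|^2}\ge\frac N{1/2-\delta/4}\ge(2+\delta)N.$$

Next apply (5) to $f=\hat\psi_i$ and allow $V$ to range over all functions:

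$$y_i^2(A_U^{-1})_{ii}\le\langle\hat\psi_i,(I-\kappa P)^{-1}\hat\psi_i\rangle=1+\frac\kappa{1-\kappa}\|P\hat\psi_i\|^2\le1+3\|P\hat\psi_i\|^2.$$

Applying (2) to an orthonormal basis of the range of $P$ gives $\sum_i\|P\hat\psi_i\|^2\le2r$. Since $A_U^{-1}$ is dominant by Lemma 1, inequality (1) yields

$$(2+\delta)N\le2(N+6r).$$

Thus $N\le12r/\delta$, a contradiction for large enough $C$. □

### 4.2. Off-Policy Sparse Recovery in OMP-TD

When $\mu$ need not be stationary, a chain of rank two can preserve any given function exactly. This removes the logarithm.

**Theorem 2** *For OMP-TD with $\gamma>1/2$, every set of $N>8/(2\gamma-1)$ linearly independent features is defeated by some chain.*

**Proof** We use an inequality of Fan and Hoffman (1954). For a square matrix $E$ with rows $E_j$,

$$\sum_j\frac{|E_{jj}|}{\|E_j\|_1}\le\operatorname{rank}E,\tag{6}$$

where zero rows contribute zero. To see this, scale each nonzero row to have unit $L_1$ norm and nonnegative diagonal entry. The eigenvalues then have modulus at most one, so the trace is at most the rank.

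Suppose no chain defeats $U$. Let $G$ be its Gram matrix and $\Theta=G^{-1}$. Taking $P=I$ shows that $\Theta$ is dominant. For a sign vector $\xi$, put

$$x_j=\xi_j(\Theta\xi)_j/\Theta_{jj}\in[0,2].$$

Each $x_j$ has mean one under random signs, so we can choose $\xi$ with $\sum_jx_j\ge N$.

Let $W=\Phi_U\Theta\xi$, and fix one state maximizing $W$ and one minimizing it. From each state, let $P$ jump to these two states with probabilities chosen so that $PW=W$. Then $P$ has rank at most two.

For this $P$, the determinant of $A_U$ is a polynomial in the discount that is nonzero at zero. By (3) and a limit from below, it suffices to prove $N(2\gamma-1)\le8$ when $A_U$ is invertible.

In that case $\Theta'=A_U^{-1}$ is dominant, and

$$E=\Theta'-\Theta=\Theta'(G-A_U)\Theta$$

has rank at most two. From $PW=W$ we get $A_U\Theta\xi=(1-\gamma)\xi$, and therefore $\Theta'\xi=\Theta\xi/(1-\gamma)$. Dominance of $\Theta'$ now gives

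$$\rho_j:=\frac{|\Theta'_{jj}|}{\Theta_{jj}}\ge\frac{x_j}{2(1-\gamma)}.$$

We have $|E_{jj}|\ge(\rho_j-1)\Theta_{jj}$, while the other entries of row $j$ have total magnitude at most $(\rho_j+1)\Theta_{jj}$. If $x_j>2(1-\gamma)$, it follows that

$$\frac{|E_{jj}|}{\|E_j\|_1}\ge\frac{\rho_j-1}{2\rho_j}\ge\frac{x_j-2(1-\gamma)}{2x_j}\ge\frac{x_j-2(1-\gamma)}4.$$

The final lower bound is trivial for the remaining $j$. Summing and using (6) gives $N(2\gamma-1)/4\le2$. □

### 4.3. Off-Policy Sparse Recovery in OMP-BRM

For OMP-BRM, the safe sparsity is bounded at every positive discount. The proof combines two obstructions. If many features are large at one state, a chain can exploit this by jumping to that state. If the features overlap little, a chain can send many of their supports to the peak of a single feature.

**Theorem 3** *There is an absolute constant $C$ such that, for OMP-BRM and every $\gamma\in(0,1)$, every set of $N>C\gamma^{-3/2}$ linearly independent features is defeated by some chain.*

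**Proof** Suppose no chain defeats $U$. We may assume $N\ge C_0/\gamma$ for a large absolute constant $C_0$.

Let $P_0$ resample from $\mu$, and put $F=(I-\gamma P_0)\Phi_U$. Let $\psi_i$ be the dual basis of the columns of $F$, and let $\Pi$ be the orthogonal projection onto their span. Let $\Theta$ be the Gram matrix of the $\psi_i$, and $g_i=\|\psi_i\|^2$. Lemma 1 for $P_0$ shows that $\Theta$ is dominant, so (2) holds.

For a state $s$, define $\nu_s(f)=f(s)-\mathbb Ef$ and $b_i(s)=\nu_s(\psi_i)$. Let $q_s$ be the squared norm of $\nu_s$ on the span of $F$. Set

$$q=\max_sq_s,\qquad B=\max_s\|b(s)\|_1.$$

Both are positive, because the span contains a nonconstant function. Call $h:S\to\mathbb R$ *admissible* if

$$\|h\|_\infty\le\gamma,\qquad q\|h\|^2\le1/4.$$

For such $h$, write $a_i=\langle\psi_i,h\rangle$ and $\eta=\|h-\Pi h\|^2$.

*Step 1: Two consequences of dominance.* We claim that for every admissible $h$, state $s$, and index $j$, with $b=b(s)$,

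$$\|a_jb+b_ja\|_1\lesssim g_j,\tag{7}$$

$$\|q_sa_ja-\eta b_jb\|_1\lesssim g_j.\tag{8}$$

First suppose $h\ge0$. From each state $x$, let the chain jump to $s$ with probability $h(x)/\gamma$, and otherwise resample from $\mu$. With $v=\Theta^{-1}b$, its design matrix is

$$X=F-hv^T=F(I-av^T)-(h-\Pi h)v^T.$$

Put $\lambda=v^Ta=\nu_s(\Pi h)$, so $|\lambda|\le1/2$, and put $\Delta=(1-\lambda)^2+\eta q_s\le3$. The Gram matrix of $X$ is

$$(I-av^T)^T\Big(\Theta^{-1}+\frac{\eta\,vv^T}{(1-\lambda)^2}\Big)(I-av^T).$$

Denote its inverse by $\Theta'$. Inverting the three factors by the Sherman–Morrison formula, and using $v^Tb=q_s$, gives

$$\Delta(\Theta'-\Theta)=L(h)+Q(h),$$

where

$$L(h)=ab^T+ba^T,\qquad Q(h)=-\lambda L(h)+q_saa^T-\eta bb^T.$$

Admissibility gives $\|Xw\|\ge\|Fw\|/2$, so $\Theta'\preceq4\Theta$. Both $\Theta$ and $\Theta'$ are dominant. Hence row $j$ of $L(h)+Q(h)$ has $L_1$ norm at most $30g_j$.

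The map $L$ is linear in $h$, and $Q$ is a quadratic form. Applying the bound to $h$ and $h/2$ therefore bounds row $j$ of each by $O(g_j)$. These bounds extend to signed admissible $h=h^+-h^-$ through

$$L(h)=L(h^+)-L(h^-),\qquad Q(h)=2Q(h^+)+2Q(h^-)-Q(|h|).$$

The rows of $L$ and $Q+\lambda L$ give (7) and (8).

*Step 2: Limited overlap.* Let $t_j>0$ be the largest number for which $h_j=t_j\psi_j$ is admissible. For $h=h_j$ we have $a_j=t_jg_j$ and $\|a\|_1\le2a_j$. The $j$th coordinate in (7) gives $a_j|b_j|\lesssim g_j$. The triangle inequality in (7) then gives $a_j\|b\|_1\lesssim g_j$. Thus

$$t_jB\lesssim1\quad\text{for every }j.\tag{9}$$

Consequently $\sum_i|h_i(s)-\mathbb Eh_i|\lesssim1$, and each term is at most $2\gamma$. Also, (2) with $f=1$ gives $\sum_i(\mathbb Eh_i)^2\le2\gamma^2$. It follows that

$$\sum_i h_i(s)^2\lesssim\gamma\quad\text{for every }s.\tag{10}$$

*Step 3: A test function.* Suppose that functions $f_i=\beta_i\psi_i$, with $\beta_i\ge0$, satisfy $\sum_if_i(s)^2\le\gamma^2$ for all $s$ and $q\sum_i\|f_i\|^2\le1/8$. We claim that some admissible $h$ satisfies

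$$\|h\|^2\le2\sum_i\|f_i\|^2,\qquad\|a\|_1\ge\frac13\sum_i\beta_ig_i.\tag{11}$$

We use a variant of the classical Riesz product device. For independent random signs $\xi_i$, let $h_\xi=\gamma\sin(\sum_i\xi_if_i/\gamma)$. By (2), every $h_\xi$ satisfies the first bound and is admissible. Moreover,

$$\mathbb E_\xi[\xi_ih_\xi]=\gamma\sin(f_i/\gamma)\prod_{l\ne i}\cos(f_l/\gamma).$$

The product is at least $1/2$, and $\sin x/x\ge5/6$ for $|x|\le1$. Hence $\mathbb E_\xi[\xi_i\langle\psi_i,h_\xi\rangle]\ge\beta_ig_i/3$. Summing over $i$ proves the claim.

*Step 4: Half of the $h_i$ have small norm.* Let $\rho$ be a median of the numbers $\|h_i\|$. We claim that

$$q\rho^2\lesssim N^{-1/2}.\tag{12}$$

Let $J_+=\{i:\|h_i\|\ge\rho\}$, and let $j$ minimize $g_j$ over $J_+$. For $i\in J_+$, the function $u_i=\rho\psi_i/\sqrt{g_i}$ is admissible. Apply Step 3 with $f_i=u_i/\sqrt{2N}$ on $J_+$ and zero elsewhere. It gives an admissible $h$ with $\|h\|\le\rho$ and $\|a\|_1\gtrsim\rho\sqrt{Ng_j}$.

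Replace $h$ by $(h\pm u_j)/2$, choosing the sign to agree with $a_j$. The correlation vector of $u_j$ has $L_1$ norm at most $2\rho\sqrt{g_j}$. Since $N$ is large, the new admissible function satisfies

$$|a_j|\ge\rho\sqrt{g_j}/2,\qquad\|a\|_1\gtrsim\rho\sqrt{Ng_j},\qquad\eta\le\rho^2.$$

Apply (8) at a state with $q_s=q$. Using (9) and $\rho\le t_j\sqrt{g_j}$, we obtain

$$q\rho^2\sqrt N\,g_j\lesssim g_j+\rho^2B^2\lesssim g_j.$$

This proves (12).

*Step 5: Jumping to a peak.* Let $\Lambda>0$ be the maximum of $\|a\|_1$ over admissible functions. Let $\alpha_j$ be the maximum of $|a_j|$, so that $\alpha_j\ge t_jg_j$.

By (12), $q\rho^2<1/4$. Thus each of the at least $N/2$ indices with $\|h_j\|\le\rho$ has $\|h_j\|_\infty=\gamma$. Discard those with $|\mathbb Eh_j|>\gamma/2$, of which there are at most eight by Step 2. For every remaining $j$, some state has $t_j|b_j(s)|\ge\gamma/2$. At that state, (7) for a function attaining $\Lambda$ gives

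$$\gamma\Lambda\lesssim t_j(g_j+\alpha_jB)\lesssim\alpha_j,\tag{13}$$

where the second inequality uses (9).

Now take a state $s^*$ with $\|b(s^*)\|_1=B$. Apply (7) there to a function attaining $\alpha_j$. Together with (13), this gives

$$\alpha_jB\le C_1g_j+C_1|b_j(s^*)|\alpha_j/\gamma$$

for an absolute constant $C_1$. Discard the at most $2C_1/\gamma$ indices with $C_1|b_j(s^*)|/\gamma>B/2$. A set $J$ of at least $N/4$ indices remains, and on it $\alpha_jB\lesssim g_j$. The first inequality in (13) now gives

$$\gamma\Lambda\lesssim t_jg_j\qquad(j\in J).$$

Finally, put $\theta=c_0\min(\sqrt\gamma,N^{-1/4})$ for a small absolute constant $c_0$. By (10) and (12), Step 3 applies with $f_i=\theta h_i$ on $J$ and zero elsewhere. Therefore

$$\Lambda\ge\frac\theta3\sum_{i\in J}t_ig_i\gtrsim\theta N\gamma\Lambda.$$

So $N\lesssim\gamma^{-3/2}$ or $N\lesssim\gamma^{-4/3}$. Both imply $N\lesssim\gamma^{-3/2}$. □

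### 4.4. Sparse Recovery Behavior After the First Mistake

The preceding theorems force one wrong selection. For orthonormal dictionaries and somewhat larger discounts, the chains of Lemma 2 force a number proportional to $m$.

We use the following result of Marcus, Spielman, and Srivastava (2015, Corollary 1.5). If $\sum_iv_iv_i^*\preceq I$ and $\|v_i\|^2\le\alpha$, then for every positive integer $L$ the vectors can be partitioned into $L$ parts, each satisfying

$$\Big\|\sum_{i\text{ in the part}}v_iv_i^*\Big\|\le(L^{-1/2}+\sqrt\alpha)^2.$$

They state this for a sum equal to $I$. The form above follows by adding short vectors.

**Theorem 4** *Let $\kappa>(\sqrt5-1)/2$. There are $c_\gamma,C_\gamma>0$ with the following property. For every orthonormal dictionary and every $m$ with $C_\gamma\log\bar n\le m\le k/2$, there are a reversible chain and an $m$-sparse $V^*$ on which every run selects at least $c_\gamma m$ features outside the support.*

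**Proof** Since $\kappa^2>1-\kappa$, we can fix $\tau>0$ with $1-\kappa<\tau^2<\kappa^2$. Let $L$ be a large integer depending only on $\kappa$. Put $t=\lceil m/(8L)\rceil$ and $\varepsilon=1/(16L)$.

Choose any set $U$ of $N=m+t\le2m$ features, and let $W=\sum_{i\in U}\varphi_i$. Take $P$ of rank $r$ from Lemma 2, so that $\|W-PW\|^2\le\varepsilon N\le t$. For large $C_\gamma$, we have $m\ge8L$ and $4r/N\le1/L$.

By Bessel's and Markov's inequalities, at least $N/2$ indices $i\in U$ satisfy both

$$\|P\varphi_i\|^2\le4r/N,\qquad\langle\varphi_i,W-PW\rangle^2\le4\varepsilon.$$

Partition their vectors $P\varphi_i$ into $L$ parts as above. The largest part contains a set $J$ of $t$ indices, and

$$\sum_{j\in J}\langle\varphi_j,Pf\rangle^2\le\frac4L\|f\|^2\quad\text{for all }f.\tag{14}$$

Let $V^*=\sum_{i\in U\setminus J}\varphi_i$, and define

$$\mathcal E(f)=\langle f,(I-\kappa P)f\rangle=(1-\kappa)\|f\|^2+\kappa\|f-Pf\|^2.$$

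Since $\|V^*-PV^*\|\le2\sqrt t$, we have $\mathcal E(V^*)\le(1-\kappa)m+4t$. By (4), each iterate minimizes $\mathcal E(V^*-\Phi w)$ over the selected features. Because $\mathcal E(\varphi_j)\le1$, selecting $j$ lowers this quantity by at least $c_j^2$.

Consider the first time at which all correlations have magnitude at most $\tau$. Let $\ell=|\mathcal I|$, let $e=V^*-\Phi w$, and let $z=\sum_{i\in\mathcal I}\langle\varphi_i,e\rangle^2$. Then $\|e\|^2\ge m-\ell+z$ and $\mathcal E(e)\le\mathcal E(V^*)-\ell\tau^2$. Hence

$$(\tau^2-1+\kappa)\ell+(1-\kappa)z\le4t.$$

It follows that

$$\|W-e\|^2\le t+2\ell+2z\le Kt,$$

where $K$ depends only on $\kappa$ and $\tau$.

For $j\in J\setminus\mathcal I$, we have $\langle\varphi_j,e\rangle=0$, so

$$\tau\ge|c_j|=\kappa\,\big|1-\langle\varphi_j,W-PW\rangle-\langle\varphi_j,P(W-e)\rangle\big|.$$

Put $\zeta=(1-\tau/\kappa)/2$, and take $L$ large enough that $2\sqrt\varepsilon\le\zeta$ and $L\ge8K/\zeta^2$. Each such $j$ then has $|\langle\varphi_j,P(W-e)\rangle|\ge\zeta$. By (14),

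$$|J\setminus\mathcal I|\le\frac{4Kt}{L\zeta^2}\le\frac t2.$$

Thus at least $t/2$ features of $J$ have been selected. □

For OMP-BRM, this order in $m$ is optimal. With orthonormal features on-policy, the singular values of $(I-\gamma P)\Phi$ lie in $[1-\gamma,1+\gamma]$, so the result of Zhang (2011) gives recovery in $O_\gamma(m)$ iterations.

## 5. Matching Dictionaries

We now construct the safe dictionaries needed for Table 1.

**Theorem 5** *Let $\mu$ be uniform. In each case below, there is a linearly independent dictionary of the stated size that is safe at every sparsity.*

*(a) Size $n$, for OMP-TD on all chains if $\gamma<1/2$, and for either algorithm on on-policy chains if $\kappa\le1/2$.*

*(b) Size $\lfloor\log_Kn\rfloor$, where $K=\lceil200/(1-\gamma)^4\rceil$, for both algorithms on on-policy chains.*

*(c) Size $N=\lfloor(8\gamma)^{-3/2}\rfloor$, for OMP-BRM on all chains, provided $n\ge3^N$.*

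**Proof** By Lemma 1(b), it suffices to show that $A^{-1}$ is strictly dominant. Write $\|E\|_\infty$ for the largest absolute row sum of a matrix. If $\|E\|_\infty<1/2$, the Neumann series gives $\|(I-E)^{-1}-I\|_\infty<1$, so $(I-E)^{-1}$ is strictly dominant.

(a) Use the indicator basis. Up to a positive factor, $A^{-1}$ is $(I-\gamma P)^{-1}$ for OMP-TD and $(I-\gamma P)^{-1}(I-\gamma P^T)^{-1}$ for OMP-BRM. On-policy chains are doubly stochastic. In each stated case, the matrix is therefore nonnegative, has row sums $1/(1-\kappa)$, and has diagonal entries at least one. This proves strict dominance for $\kappa<1/2$. On-policy, every state is recurrent, so the diagonal entries exceed one and $\kappa=1/2$ is covered too.

(b) Use normalized indicators of disjoint sets of sizes $1,K,K^2,\dots$. For any doubly stochastic matrix $M$,

$$0\le\langle\varphi_i,M\varphi_j\rangle\le K^{-|i-j|/2},$$

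because the total flow between two sets is at most the size of the smaller one. Write $A=D-E$, where $D$ is its diagonal. Applying this bound to $P$, $P^T$, and $P^TP$ gives $\|E\|_\infty\le6/(\sqrt K-1)$. Since $P$ is an $L_2$ contraction, $D_{ii}\ge(1-\gamma)^2$. Hence $\|ED^{-1}\|_\infty<1/2$, and $A^{-1}=D^{-1}(I-ED^{-1})^{-1}$ is strictly dominant.

(c) Assume $N\ge1$ and put $d=\lceil N^{2/3}\rceil$. As rows of $\Phi$, use all vectors in $\{0,\pm1\}^N$ with exactly $d$ nonzero entries. Repeat the whole list as often as it fits, and fill the remaining rows with zeros. The features are orthogonal, and

$$g:=\|\varphi_j\|^2=\mathbb E|\varphi_j|\ge d/(2N).$$

For any chain, $|P\varphi_j|\le1$ and $\sum_i|P\varphi_i|\le d$ at every state. Consequently,

$$\sum_i|\langle\varphi_j,P\varphi_i\rangle|\le dg,\qquad \sum_i|\langle P\varphi_j,\varphi_i\rangle|\le\sqrt{Ng},\qquad \sum_i|\langle P\varphi_j,P\varphi_i\rangle|\le d.$$

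Since $\gamma N^{2/3}\le1/8$,

$$\|A/g-I\|_\infty\le\gamma d+\gamma N\sqrt{2/d}+2\gamma^2N\le\frac{2+\sqrt2}8+\frac1{32}<\frac12.$$

So $A^{-1}$ is strictly dominant. □

Theorems 1–3 give the upper bounds on $m^*$ in Table 1, together with the bound $m^*\le n-1$ from linear independence. Theorem 5 gives the lower bounds.

## 6. Conclusions and Future Work

We have shown that the failure of OMP-TD in the indicator basis extends to every dictionary once the discount exceeds $1/2$ and the sparsity exceeds a constant depending on the discount. Restricting to on-policy chains, even reversible ones, raises that sparsity only to order $\log n$. OMP-BRM meets the same on-policy limit at a smaller discount, and off-policy its safe sparsity is bounded at every positive discount.

These results concern exact recovery in the worst case over chains and sparse targets. At ordinary discounts and beyond logarithmic sparsity, an explanation of OMP-TD's empirical success must therefore use information about the dynamics or rewards, allow extra iterations, or accept approximate recovery.

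Several quantitative questions remain. We have not determined the best dependence on $\gamma$ in Theorems 1 and 2, or the off-policy behavior of OMP-TD at exactly $\gamma=1/2$. We also do not know whether Theorem 4 extends to all dictionaries and all $\kappa>1/2$.
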